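# Fitting the spherical cluster model exactly, in linear time outside a thin shell

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical cluster (SC) model summarizes $n$ points of $\mathbb R^d$ by a sphere. Its radius is governed by a parameter $\eta$, and its center minimizes the total power of the points left outside. Cazals, Commaret and Goldenberg gave an exact solver which, on generic input and from a start close enough to the center, stops within $3^c$ steps. Here $c$ is the number of data points on the optimal sphere. We improve this theorem in three ways.

First, we obtain a local bound of $O(nd+d\,c^{O(1)})$ operations in total, without genericity. A new algorithm is necessary, as we prove that the earlier one can take $2^{c/4}$ steps. Second, we remove the need for a starting point. The exact center is found in $O(nd+d\,k^{O(1)})$ expected operations, where $k$, with $c\le k\le n$, counts the points in thin shells around the optimal sphere. Third, for fixed $\eta$ and independent points satisfying a bounded density condition, the expected time is $O(nd)$, linear in the input size whatever the dimension.

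## 1. Introduction

**Spherical clusters.** The SC model was introduced by Wang, Ding and Li [2]. Cazals, Commaret and Goldenberg [1] proved that its center is unique, and computed it by walking through an arrangement of spheres along the Clarke gradient. Their convergence theorem bounds the walk by $3^c$ steps, each of which scans the data. It assumes generic position and holds in an unspecified neighborhood of the center. They leave open the complexity of their method, in particular as a function of $\eta$.

**Exact convex optimization.** Interior point methods [3] approximate the center, at a cost depending on the accuracy. Prune and search [4,5] solves related problems exactly in time linear in $n$, with a factor at least exponential in $d$. For separable quadratic programs, the operation count in [6] depends on the encoding of the constraint matrix. The SC center, however, is not the solution of a rational quadratic program: for the points $-2,-1,3$ and $\eta=1/2$, it equals $12-\sqrt{122}$. Linear programming over the reals was recently shown to be polynomial by OpenAI, and Li, Tang and Fang [7] gave a faster algorithm, which we use on subproblems.

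**Discarding points.** Once a point is known to be inside or outside the optimal sphere, its term can be deleted or merged with others. Portnoy and Koenker [8] guess such signs from a subsample in quantile regression, and check them afterwards. Working set methods [9] exploit the same structure. Our outer loop follows this idea. Its guesses come from stochastic subgradient descent [10], restarted as in [11] so that the modulus of convexity need not be known.

**Contributions.** Our main result, Theorem 5, gives an exact algorithm whose cost is $O(nd)$ plus a term polynomial in the number of points near the optimal sphere. It replaces $3^c$ by a polynomial locally, and it also holds globally. Theorem 6 deduces linear expected time on random data, with polynomial dependence on $1/(1-\eta)$. We know of no earlier linear time bound for this problem in unbounded dimension. Theorem 7 shows that the walk of [1] is exponential for every $\eta$, even locally.

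The proofs are gathered in the Supporting Information (SI).

## 2. Spherical clusters and their shells

### 2.1 Notations

Let $x_1,\dots,x_n\in\mathbb R^d$ be not all equal, with mean $\bar x$, and put $V=\frac1n\sum_i\|x_i-\bar x\|^2$. As in [1], we assume $0<\eta<1-1/n$. With $\kappa=\eta n/(n-1)\in(0,1)$, the cost of the model is
$$F(x)=\sum_{i=1}^n\max(0,f_i(x)),\qquad f_i(x)=\|x_i-x\|^2-\kappa\,(V+\|x-\bar x\|^2).$$
One has
$$\nabla f_i(x)=2(1-\kappa)(x-\bar x)-2(x_i-\bar x),\qquad \sum_i f_i(x)=(1-\kappa)\,n\,(V+\|x-\bar x\|^2).\tag{1}$$
Thus $F$ is convex, positive and coercive. Let $x^*$ be a minimizer and $F^*=F(x^*)$. Let $n_+\ge1$ count the indices with $f_i(x^*)>0$, and let $c$ count those with $f_i(x^*)=0$.

Optimality provides multipliers $\lambda_i^*\in[0,1]$ with $\sum_i\lambda_i^*\nabla f_i(x^*)=0$, where $\lambda^*_i=1$ if $f_i(x^*)>0$ and $\lambda^*_i=0$ if $f_i(x^*)<0$. Writing $\mu=(1-\kappa)n_+$, we get
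$$F(x)\ge\sum_i\lambda_i^*f_i(x)=F^*+(1-\kappa)\Big(\sum_i\lambda_i^*\Big)\|x-x^*\|^2\ge F^*+\mu\|x-x^*\|^2.\tag{2}$$

Put $r^2=\kappa V/(1-\kappa)$. From (1) and $F^*\le F(\bar x)\le nV$, we get $\|x^*-\bar x\|\le r$. The squared radius $\kappa(V+\|x^*-\bar x\|^2)$ of the optimal sphere is then at most $r^2$. Hence
$$\|x_i-\bar x\|>2r\ \Longrightarrow\ f_i(x^*)>0.\tag{3}$$

### 2.2 The shell number

**Definition 1 (Shell number).** Let $N(t)=\#\{i:|f_i(x^*)|\le t\}$ and $w=r^2/\mu$. The *shell number* is the least $k\ge1$ such that $N(jw)\le kj$ for every real $j\ge1$.

Since $c=N(0)$, we have $c\le k\le n$. Informally, a single point near the sphere moves the center by $O(r/\mu)$, which changes the powers of such points by $O(w)$. So $k$ counts the points on the sphere at the resolution of one point's influence. The algorithm is told neither $k$ nor $w$.

### 2.3 Reduced problems

**Definition 2 (Faithful pair).** For disjoint index sets $O$ and $I$, let
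$$F_{O,I}=\sum_{i\in O}f_i+\sum_{i\in I}\max(0,f_i).$$
The pair $(O,I)$ is *faithful* if $f_i(x^*)>0$ on $O$ and $f_i(x^*)<0$ outside $O\cup I$.

For a faithful pair, $F_{O,I}(x^*)=F^*$ and (2) holds with $F_{O,I}$ in place of $F$. In particular, $x^*$ is the only minimizer of $F_{O,I}$. By (3), the pair formed by $O_0=\{i:\|x_i-\bar x\|>2r\}$ and its complement $I_0$ is faithful. We always store the sum over $O$ as a single quadratic, with $O(d)$ coefficients.

## 3. Optimization: computing the center by halving

### 3.1 Model of computation

Like [1], we use the real RAM with square roots. Drawing a uniform random index costs one operation. We rely on the following result.

> **Linear programming** [7, Theorem 1]. A linear program with real data, $p\ge1$ constraints and $q$ variables can be solved deterministically in $O(qp^2+p^{50})$ arithmetic operations and comparisons. The output is an optimal solution, or a certificate of infeasibility or unboundedness.

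It serves only to bound the cost of linear programs. If these are counted as single steps, as quadratic programs are in [1], our bounds do not depend on it.

### 3.2 Locating the center approximately

Let $m=|I|\ge1$, $E=\lceil\log_2n\rceil$ and $T=\lceil m/E\rceil$. Procedure **Locate**$(O,I)$ starts at $y_0=\bar x$ and runs epochs $e=0,\dots,E-1$. Put
$$r_e=2^{-e}r,\qquad L_e=16mr+4(1-\kappa)|O|\,r_e,\qquad \gamma_e=r_e/(L_e\sqrt T).$$
Epoch $e$ starts at $z_0=y_e$. At step $t$, it draws $i\in I$ uniformly and forms
$$g_t=\sum_{j\in O}\nabla f_j(z_t)+m\,\mathbf 1[f_i(z_t)>0]\,\nabla f_i(z_t).$$
The point $z_{t+1}$ is the projection of $z_t-\gamma_eg_t$ onto the ball $B(y_e,r_e)$, and $y_{e+1}$ is the mean of $z_0,\dots,z_{T-1}$. The output is $y_E$, and the cost is $O(d(m+\log n))$.

**Proposition 3 (Accuracy of Locate).** Let $C=224^2$ and $h\ge1$. Suppose that $(O,I)$ is faithful, $I\subseteq I_0$ and $m\ge ChE$. With probability at least $1-E\exp(-h)$,
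$$|f_i(y_E)-f_i(x^*)|\le Cw\sqrt{mhE}\qquad\text{for all }i\in I.$$

### 3.3 Solving a reduced problem

**Proposition 4 (Procedure Solve).** There is a deterministic procedure **Solve**$(O,I)$ which takes $O(dM^2+M^{O(1)})$ operations, where $M=|I|+1$. It returns either a minimizer of $F_{O,I}$ or *fail*. It never fails on a faithful pair.

The procedure is described in SI B. In each round, it tries to square the factor by which the duality gap last decreased. A counting argument shows that these factors have few orders of magnitude on a doubly logarithmic scale, however ill conditioned the input is.

### 3.4 Exact algorithm

The algorithm is the call **Center**$(O_0,I_0)$. It may be given a starting point $x_{\rm start}$.

> **Center**$(O,I)$
> 1. If $I=\emptyset$, return Solve$(O,I)$.
> 2. Let $y=x_{\rm start}$ if a starting point was given, and $y=$ Locate$(O,I)$ otherwise.
> 3. Let $I'$ consist of the $\lfloor|I|/2\rfloor$ indices of $I$ with smallest $|f_i(y)|$. Split $I\setminus I'$ into $I^+$, where $f_i(y)>0$, and the rest $I^-$.
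> 4. Let $x=$ Center$(O\cup I^+,I')$.
> 5. If $x\ne$ *fail*, $f_i(x)\ge0$ on $I^+$ and $f_i(x)\le0$ on $I^-$, return $x$. Otherwise return Solve$(O,I)$.

**Theorem 5 (Local and global complexity).** On every input, every execution of the algorithm returns $x^*$ within $O(dn^2+n^{O(1)})$ operations. Moreover:

1. Let $\delta$ be the least nonzero value of $|f_i(x^*)|$. If $|f_i(x_{\rm start})-f_i(x^*)|<\delta/2$ for all $i$, the algorithm deterministically takes $O(nd+d\,c^{O(1)})$ operations.
2. Without a starting point, it takes $O(nd+d\,k^{O(1)})$ expected operations.

All constants and exponents are absolute. In particular, they do not depend on $\eta$.

In part 2, the proof shows that with high probability Solve only receives instances of $O(k^2\log^2n)$ points. All other work is $O(nd)$.

## 4. Complexity: random and adversarial point clouds

### 4.1 Random point clouds

We use a bounded density model, in the spirit of smoothed analysis [12,13]. The points need not be identically distributed.

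**Theorem 6 (Linear time in any dimension).** Let $x_1,\dots,x_n$ be independent random points of the unit ball. Suppose that for all $i$ and all $z\in\mathbb R^d$, the variable $\|x_i-z\|^2$ has a density bounded by $\varphi$. For every fixed $A$, with probability $1-O(n^{-A})$,
$$k=O\Big(\frac{\varphi}{(1-\kappa)^3}+\frac{\varphi^2\log n}{(1-\kappa)^2}\Big).$$
The expected cost of computing the exact center is therefore $O\big(nd+d\,(\varphi/(1-\kappa))^{O(1)}\big)$.

Note that $1-\kappa\ge(1-\eta)/2$ once $n\ge2/(1-\eta)$.

Noise in two directions suffices for the hypothesis. Indeed, a planar annulus whose squared radii differ by $t$ has area $\pi t$. So it is enough that two coordinates of $x_i$ have joint density at most $\varphi/\pi$, given the other coordinates.

### 4.2 A lower bound for the Clarke gradient walk

**Theorem 7 (Exponential walks).** For every $\eta\in(0,1)$ and all large $m$, there is a set of $4m+4$ affinely independent points, with $c=4m+2$, having the following property. Every neighborhood of $x^*$ contains a point from which the algorithm of [1] takes at least $2^{m+1}-2\ge2^{c/4}$ steps.

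The construction is inductive, like the exponential examples for the simplex method [14] and for regularization paths [15].

## 5. Outlook

Beyond linear time, the cost of fitting a spherical cluster comes from the points near its boundary. The exponents in Theorem 5 are large, chiefly because of the bound in [7], and we make no claim about practical speed. Some form of linear programming is unavoidable in the worst case (see the remark after Lemma 11). It remains open whether part 2 can be made deterministic, and whether $k$ can be replaced there by $c$.

---

# Supporting Information

Section A analyzes the halving algorithm, and Section B constructs Solve. Sections C and D prove Theorems 6 and 7.

## A. The halving algorithm: accuracy and convergence

**Proof of Proposition 3.** All iterates, and $x^*$, lie in $B(\bar x,2r)$. On this ball, (1) gives $\|\nabla f_i\|\le8r$ for $i\in I_0$.

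Consider an epoch with $\|y_e-x^*\|\le r_e$. By faithfulness,
$$\sum_{j\in O}\nabla f_j(x^*)=-\sum_{i\in I}\lambda_i^*\nabla f_i(x^*),$$
and this vector has norm at most $8mr$. Since $\|z_t-x^*\|\le2r_e$, it follows that $\|g_t\|\le L_e$. Summing the inequalities
$$\|z_{t+1}-x^*\|^2\le\|z_t-x^*\|^2-2\gamma_e\,g_t\cdot(z_t-x^*)+\gamma_e^2L_e^2$$
gives $\sum_{t<T}g_t\cdot(z_t-x^*)\le r_eL_e\sqrt T$.

The conditional mean $\bar g_t$ of $g_t$ is a subgradient of $F_{O,I}$ at $z_t$. The terms $(\bar g_t-g_t)\cdot(z_t-x^*)$ are martingale differences bounded by $4r_eL_e$. By Azuma's inequality, their sum is at most $4r_eL_e\sqrt{2Th}$, except with probability $\exp(-h)$.

Put $\alpha=\sqrt{h/T}\le1/224$. Outside the exceptional event, convexity gives $F_{O,I}(y_{e+1})-F^*\le7\alpha r_eL_e$. Using (2) and $(1-\kappa)|O|\le\mu$, we obtain
$$\|y_{e+1}-x^*\|^2\le112\,\alpha\,r_e\,mr/\mu+28\,\alpha\,r_e^2.$$
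This is at most $r_{e+1}^2$ whenever $r_e\ge r_\dagger:=896\,\alpha mr/\mu$.

Since $\alpha m\ge1$ and $\mu\le n$, we have $r_E\le r/n<r_\dagger$. Let $e\le E$ be the first index with $r_e<r_\dagger$. By induction, $\|y_e-x^*\|\le r_e$ with probability at least $1-E\exp(-h)$. The later epochs move the point by at most $2r_e$ in total, so $\|y_E-x^*\|\le3r_\dagger$. Finally,
$$8r\cdot3r_\dagger\le C\alpha mw\le Cw\sqrt{mhE}.\qquad\square$$

**Proof of Theorem 5.** *Correctness.* We have $F_{O\cup I^+,I'}\le F_{O,I}$, with equality at any point passing the test of step 5. By induction, every point returned by Center$(O,I)$ minimizes $F_{O,I}$. By Proposition 4, a call on a faithful pair cannot fail, so it returns $x^*$.

*Cost.* The size of $I$ halves at each level, and step 3 uses linear time selection. The work outside Solve is thus $O(nd)$. Proposition 4 now gives the worst case bound.

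If the pair passed down in step 4 is faithful, then $x=x^*$ and the test succeeds. Suppose this happens in all calls with $|I|\ge m_0$, for some $m_0\ge1$. Then Solve only receives sets of size less than $m_0$, and the total cost is
$$O(nd+dm_0^2+m_0^{O(1)}).\tag{4}$$

*Part 1.* The $c$ indices with $f_i(x^*)=0$ satisfy $|f_i(y)|<\delta/2$. All other indices satisfy $|f_i(y)|>\delta/2$, and $f_i(y)$ has the sign of $f_i(x^*)$. So faithfulness is inherited while $|I|\ge2c$. Apply (4) with $m_0=\max(1,2c)$.

*Part 2.* Let $h=A\ln n$ for a large constant $A$, and let $m_0=16C^2k^2hE$. Consider a faithful call with $m=|I|\ge m_0$, and put $\Delta=Cw\sqrt{mhE}$. If the conclusion of Proposition 3 holds, the number of $i\in I$ with $|f_i(y)|\le\Delta$ is at most
$$N(2\Delta)\le2Ck\sqrt{mhE}\le m/2.$$
All these indices are kept in $I'$. Every index of $I\setminus I'$ therefore has the same strict sign at $y$ and at $x^*$, so the next pair is faithful.

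Hence (4) holds except with probability $O(n^{-A}\log^2n)$. For large $A$, the exceptional executions contribute $O(d)$ to the expectation. The logarithms in (4) are absorbed because, for fixed $a$,
$$(X\log n)^a\le X^{2a}+(\log n)^{2a}=X^{2a}+O(n).\tag{5}$$
This completes the proof. $\square$

## B. Procedure Solve and its justification

We borrow piecewise linear approximation on a shrinking grid from [16], and descent through faces from [17]. Squaring a trial ratio is inspired by [18]. The counting in Lemma 10 is of the kind used by Strassen [19]. A similar count, for minors of a matrix, appears in OpenAI's linear programming algorithm (see [7, §4.2]).

### B.1 Normalization and duality

If $I=\emptyset$, return the minimizer of the stored quadratic, or *fail* if $O=\emptyset$ too. Otherwise let $m=|I|$, $M=m+1$ and $s_0=|O|$. After division by $1-\kappa$, the function to minimize is
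$$\Phi=s_0\pi_0+\sum_{i=1}^m\max(0,\pi_i),\qquad \pi_i(x)=\|x\|^2-2a_i\cdot x+b_i,$$
with $a_0=0$ and $b_0=0$ if $s_0=0$. Projecting $x$ onto the span of the $a_i$ increases no $\pi_i$. After Gram–Schmidt, at cost $O(dM^2)$, we may thus assume $x\in\mathbb R^M$.

Let $\nu=\max(1,s_0)$. For $\lambda\in[0,1]^m$, put $\lambda_0=s_0$ and $s(\lambda)=\sum_{i=0}^m\lambda_i\le M\nu$. Let $\Lambda$ be the set of those $\lambda$ with $s(\lambda)\ge\nu$. For $\lambda\in\Lambda$, define
$$x(\lambda)=\frac1{s(\lambda)}\sum_{i=0}^m\lambda_ia_i,\qquad \Psi(\lambda)=\min_x\sum_{i=0}^m\lambda_i\pi_i(x)=\sum_{i=0}^m\lambda_ib_i-s(\lambda)\|x(\lambda)\|^2.$$
Then $\Psi(\lambda)\le\Phi^*:=\min\Phi$. The *gap* of $\lambda$ is $\Phi(x(\lambda))-\Psi(\lambda)$.

Assume until further notice that the pair is faithful. By (2), the optimal multipliers satisfy $\lambda^*\in\Lambda$ and $x(\lambda^*)=x^*$, and
$$\Phi(x)\ge\Phi^*+\nu\|x-x^*\|^2.\tag{6}$$

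Let $\mathcal P$ be the polyhedron of points $p=(y,z,u,v,\theta,t,x)$ with $y,z,u,v\in\mathbb R^m_{\ge0}$ such that, writing $y_0=\theta s_0$,
$$y_i+z_i=\theta\le1,\qquad u_i-v_i=t-2a_i\cdot x+b_i\qquad(1\le i\le m),$$
$$\sum_{i=0}^my_i=\nu,\qquad\sum_{i=0}^my_ia_i=\nu x.$$
On $\mathcal P$ we have $\theta\ge1/M$, $\lambda:=y/\theta\in\Lambda$ and $x=x(\lambda)$. Define
$$H=s_0(t-2a_0\cdot x+b_0)+\sum_{i=1}^mu_i,\qquad G=\sum_{i=1}^m(z_iu_i+y_iv_i),\qquad\tau=\nu(t-\|x\|^2).$$
Substituting the equations of $\mathcal P$ gives
$$G=\theta H-\nu t+2\nu\|x\|^2-\sum_{i=0}^mb_iy_i,\qquad G+\tau=\theta\,(H-\Psi(\lambda)).\tag{7}$$

The optimum defines a point $p^*\in\mathcal P$. It has $\theta=\nu/s(\lambda^*)$, $y=\theta\lambda^*$ and $t=\|x^*\|^2$, while $u_i,v_i$ are the positive and negative parts of $\pi_i(x^*)$. At $p^*$ we have $G=0$ and $H=\Phi^*$.

We index the $4m$ coordinates of $y,z,u,v$ by $j$. We write $\bar\jmath$ for the partner of $j$ in the pairs $(z_i,u_i)$ and $(y_i,v_i)$. An inequality $p\le U$ refers to these coordinates.

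### B.2 Procedures Probe and Snap

Procedure **Probe** receives a polytope $R\subseteq\mathcal P$. It minimizes and maximizes $H$ over $R$ by linear programming. On the segment between the two solutions, it seeks a point with $-G\le\tau\le0$, which amounts to two quadratic inequalities in one variable. If it finds such a point, it returns the corresponding $\lambda$.

**Lemma 8 (Probe).** If $p^*\in R$, then Probe returns some $\lambda$ with gap at most $M\max_RG$.

*Proof.* The segment contains a point with $H=\Phi^*$. There, $G+\tau\ge0$ by (7). Suppose that $\tau>0$ at this point. Then $\pi_i(x)<t-2a_i\cdot x+b_i$ for all $i$. Either $s_0\ge1$, or some $\pi_i(x)$ with $i\ge1$ is positive, because $\Phi^*>0$. In both cases $\Phi(x)<H=\Phi^*$, which is impossible. So the search succeeds.

At any point with $-G\le\tau\le0$, we have $\Phi(x)\le H-M\tau$. By (7), we also have $\Psi(\lambda)\ge H-M(G+\tau)$. Subtracting gives the claim. $\square$

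The *inputs* are the $O(M^2)$ numbers $s_0,\nu,b_i$ and the coordinates of the $a_i$. A real number is *simple* if it equals $(P+Q\sqrt\Delta)/S$, where $P,Q,\Delta,S$ are integer polynomials evaluated at the inputs. These polynomials must have degree at most $D$ and sum of absolute coefficients at most $2^D$, where $D$ is a sufficiently large fixed polynomial in $M$.

**Lemma 9 (Snap).** From $\lambda\in\Lambda$, one can compute in $M^{O(1)}$ operations a point $\hat x$ and simple numbers $H^-,H^+$ such that
$$\Psi(\lambda)\le H^-\le\Phi^*\le\Phi(\hat x)\le H^+\le\Phi(x(\lambda)).$$
This does not require faithfulness.

*Proof.* Consider a polytope $\Pi$, an affine function $h$, a quadratic $q$, and a point $p\in\Pi$ with $q(p)\le0$. Let $\mathcal A$ be the affine space defined by the constraints tight at $p$, and let $\mathcal A'=\mathcal A\cap\{h=h(p)\}$.

If $q$ is not strictly convex on $\mathcal A'$, follow a ray of $\mathcal A'$ along which $q$ has nonpositive curvature and slope. Otherwise, move toward the minimizer of $q$ on $\mathcal A'$. Whenever a new constraint becomes tight, update $\mathcal A$ and repeat. Each update lowers $\dim\mathcal A$, so we end at the minimizer of a strictly convex restriction $q|_{\mathcal A'}$. Here $\mathcal A'$ may be a single point.

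If $h$ is constant on $\mathcal A$, stop. Its value is then a ratio of determinants. Otherwise, the minimizer $p(\beta)$ of $q$ on $\mathcal A\cap\{h=\beta\}$ is affine in $\beta$, being given by a nonsingular Lagrange system. Take the least $\beta$ with $p(\beta)\in\Pi$ and $q(p(\beta))\le0$. It is a root of a nonconstant polynomial of degree at most two, which is either a constraint of $\Pi$ along this line or $q(p(\beta))$.

In both cases we reach a point of $\Pi$ with $q\le0$, without increasing $h$. Suppose that the dimension is $O(M)$, and that the coefficients of $\Pi,h,q$ are integer polynomials in the inputs, of bounded degree and with coefficients $M^{O(1)}$. Then Cramer's rule shows that the final value of $h$ is simple.

Let $Z=1+\nu+\sum_i(\|a_i\|^2+b_i^2)$, so that $|\pi_i|\le4Z$ on the convex hull of the $a_i$. We apply the construction twice.

- For $H^+$ and $\hat x$, use variables $(x,t,u)$ with $\|x\|_\infty\le Z$, $0\le t\le Z$, $0\le u_i\le4Z$ and $u_i\ge t-2a_i\cdot x+b_i$. Take $h=H$ and $q=\|x\|^2-t$. Start at $x=x(\lambda)$, $t=\|x\|^2$, $u_i=\max(0,\pi_i(x))$. Here $q\le0$ implies $\Phi(x)\le H$.
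- For $H^-$, use variables $(\lambda,\omega)$ with $\lambda\in\Lambda$ and $|\omega|\le4MZ^2$. Take $h=-\omega$ and $q=s(\lambda)(\omega-\Psi(\lambda))$, which is a quadratic polynomial. Start at $\omega=\Psi(\lambda)$, and let $H^-$ be the final $\omega$. Here $q\le0$ implies $\omega\le\Phi^*$. $\square$

### B.3 The rounds

Start by applying Snap to $\lambda=(1,\dots,1)$. Round $\ell=0,1,\dots$ receives $\hat x,H^-,H^+$ and sets $\varepsilon=\varepsilon_\ell=H^+-H^-$. If $\varepsilon=0$, it returns $\hat x$.

The round also receives a positive vector $U^{\ell-1}\ge p^*$ with $U_j^{\ell-1}U^{\ell-1}_{\bar\jmath}\ge8\varepsilon$ for all $j$. Initially, $U_j^{-1}=\max(4Z,8\varepsilon_0)$.

Put $\varrho=\sqrt{\varepsilon/\nu}$. By (6), the cube $\|x-\hat x\|_\infty\le\varrho$ contains $x^*$. Cut each side of the cube into $4M$ equal intervals, and replace each squared coordinate by the maximum of its tangents at the grid points. This gives a convex piecewise linear function $\chi$ with $0\le\|x\|^2-\chi(x)\le\varrho^2/(16M)$ on the cube.

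For $\delta>0$, let $R(\beta,\delta)$ be the polytope of points $p\in\mathcal P$ such that $p\le U^{\ell-1}$, $x$ lies in the cube, and
$$H\le\beta+\delta,\qquad\theta\beta-\nu t+2\nu\chi(x)-\sum_{i=0}^mb_iy_i\le0.$$
By (7), the left side of the last inequality equals $G-\theta(H-\beta)-2\nu(\|x\|^2-\chi(x))$. Therefore
$$G\le\delta+\frac{\varepsilon}{8M}\ \text{ on }R(\beta,\delta),\qquad p^*\in R(\beta,\delta)\ \text{ if }\beta\le\Phi^*\le\beta+\delta.\tag{8}$$
The round has four steps.

**(a) Shrink the box.** Compute the maximum $W_j$ of each $p_j$ over $R(H^-,\varepsilon)$, so that $p^*\le W\le U^{\ell-1}$. At the midpoint of maximizers for $j$ and $\bar\jmath$, we have $G\ge W_jW_{\bar\jmath}/4$. So (8) gives $W_jW_{\bar\jmath}\le8\varepsilon$. For each pair, taken in either order, set
$$U_j^\ell=\max\big(W_j,\ 8\varepsilon/U_{\bar\jmath}^{\ell-1}\big),\qquad U^\ell_{\bar\jmath}=8\varepsilon/U_j^\ell.$$
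Then $p^*\le U^\ell\le U^{\ell-1}$ and $U_j^\ell U_{\bar\jmath}^\ell=8\varepsilon_\ell$.

**(b) Halve the gap.** Cut $[H^-,H^+]$ into $4M$ intervals $[\beta,\beta+\delta]$ of equal length, and probe each $R(\beta,\delta)$. By (8) and Lemma 8, one result has gap at most $\varepsilon/2$.

**(c) Extrapolate.** If $\ell\ge1$, put $\rho_\ell=\varepsilon_{\ell-1}/\varepsilon_\ell$. In each pair, the product of the bounds has just been divided by $\rho_\ell$. So in each pair we can *mark* an index $j$ with $U_j^\ell\le U_j^{\ell-1}/\sqrt{\rho_\ell}$. Probe the polytope
$$R_\ell=\Big\{p\in\mathcal P:\ p\le U^\ell,\ \ p_j\le\frac{U_j^\ell}{16M^2\rho_\ell^2}\ \text{ for marked }j\Big\}.$$
On it, $G\le\varepsilon/(M\rho_\ell^2)$. If $p^*\in R_\ell$, the result has gap at most $\varepsilon/\rho_\ell^2$.

**(d) Snap** the result of smallest gap, and begin the next round.

### B.4 Counting the rounds

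By step (b), $\rho_\ell\ge2$. For a round $\ell\ge1$ with $\varepsilon_\ell>0$, call $\lfloor\log_2\log_2\rho_\ell\rfloor\ge0$ its *class*.

**Lemma 10 (Few classes).** At most $\Gamma=O(M^2\log M)$ distinct classes occur.

*Proof.* Sort the classes that occur, and pick a round from every sixth one. It suffices to bound the length $h$ of any resulting list of ratios $\sigma_1,\dots,\sigma_h$. They satisfy $\sigma_1\ge2$ and $\sigma_{i+1}\ge\sigma_i^{32}$.

List the $32^h$ products $\prod_i\sigma_i^{e_i}$, with $0\le e_i\le31$, by increasing $\sum_ie_i32^{i-1}$. Each is at least twice the previous one, because $\prod_{l\le i}\sigma_l^{31}\le\sigma_{i+1}/\sigma_1$. Their $2^{32^h}$ subset sums are thus distinct.

Each $\sigma_i$ is a ratio of differences of simple numbers. So $\sigma_i=A_i/B_i$, where $A_i$ and $B_i\ne0$ are values of integer polynomials in the inputs and four square roots. These polynomials have degree $O(D)$ and sum of absolute coefficients $2^{O(D)}$.

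Multiply each subset sum by $\prod_iB_i^{31}$, and replace squares of roots by their radicands. The result is the value of an integer polynomial which is multilinear in the $4h$ roots, has degree $O(hD)$ in the inputs, and has coefficients bounded by $2^{O(hD)}$. The binary logarithm of the number of such polynomials is at most $16^h(hD)^{O(M^2)}$. Hence $2^h\le(hD)^{O(M^2)}$, which gives $h=O(M^2\log M)$. $\square$

**Proof of Proposition 4.** Call a round $\ell\ge1$ with $\varepsilon_\ell>0$ a *hit* if $p^*\in R_\ell$, and a *miss* otherwise. After a hit, either the procedure ends or $\rho_{\ell+1}\ge\rho_\ell^2$, which raises the class. So there are at most $\Gamma$ consecutive hits.

For $p_j^*>0$, the quantity $d_j^\ell=\log_2(U_j^\ell/p_j^*)$ is nonnegative and nonincreasing in $\ell$. In a miss of class $e$, the point $p^*$ violates the constraint of some marked $j$. For this $j$,
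$$d_j^\ell<\log_2(16M^2)+2^{e+2},\qquad d_j^{\ell-1}-d_j^\ell\ge2^{e-1}.$$
Charge the miss to $(j,e)$. Use the first inequality at the first such charge, and the second at all later ones. This shows that $(j,e)$ is charged at most $9+2^{1-e}\log_2(16M^2)$ times.

There are therefore $O(M\Gamma)$ misses and $O(M\Gamma^2)$ rounds. Each round solves $O(M)$ linear programs with $O(M)$ variables and $O(M^2)$ constraints, using one extra variable per coordinate to express $\chi$. By [7], the total cost is $M^{O(1)}$.

On an arbitrary pair, run the same procedure, and return *fail* if a step is undefined or this operation bound is exceeded. A point is returned only when $H^-=H^+$. By Lemma 9, it is then a minimizer. $\square$

## C. Random point clouds: proof of Theorem 6

The optimal sphere depends on the points whose distances to it we must control. We handle this by a replacement argument, as in algorithmic stability [20].

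Put $\zeta=1-\kappa$. We have $\varphi\ge1$ and $V\le1$. Since $k\le n$, we may assume that $n$ is large and $\zeta\ge1/n$.

**Variance and outliers.** We have
$$nV\ge\tfrac12\sum_{l\le n/2}\|x_{2l}-x_{2l-1}\|^2.$$
These squared distances are independent, and each is at least $1/(2\varphi)$ with probability at least $1/2$. By Hoeffding's inequality, $V\ge1/(48\varphi)$ except with probability $e^{-\Omega(n)}$. Call such data *good*.

By Cauchy–Schwarz,
$$f_i(x^*)\le(2+\|x^*-\bar x\|)^2\le(5/V)(V+\|x^*-\bar x\|^2).$$
With (1), this gives $n_+\ge\zeta nV/5$. For good data, it follows that
$$w\le w_0:=\frac5{\zeta^3n},\qquad\mu\ge\mu_0:=\frac{\zeta^2n}{240\varphi}.$$
Moreover, $x^*$ lies in $B(0,2/\sqrt\zeta)$, and on this ball $\|\nabla f_i\|\le8$.

**Replacing $q$ points.** Fix a set $J$ of $q$ indices, and fix the points outside $J$. Write
$$f_i(x)=\|x_i-x\|^2-Q(x)-\ell(x),\qquad\ell(x)=\frac\kappa n\sum_{j\in J}(\|x_j\|^2-2x_j\cdot x),$$
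where $Q$ depends only on the fixed points. Then $\|\nabla\ell\|\le2q/n$ and $|\ell(x^*)|\le5\sqrt n$. Sort the good completions of the data by the value of $\ell(x^*)$, into at most $11n^3$ bins of width $n^{-2}$.

Take two completions in the same bin. Denote their centers by $x,x'$ and their multipliers by $\lambda,\lambda'$, and use primes for the functions of the second one. Put $\Delta=\|x-x'\|$. Adding (2) for the two completions gives
$$2\mu_0\Delta^2\le\sum_i\lambda_i\big(f_i(x')-f_i(x)\big)+\sum_i\lambda_i'\big(f_i'(x)-f_i'(x')\big).$$
The indices in $J$ contribute at most $16q\Delta$.

For $i\notin J$, let $\beta_i=f_i'(x')-f_i(x)$. The two differences above are within $n^{-2}+2q\Delta/n$ of $\beta_i$ and $-\beta_i$ respectively. Also $(\lambda_i-\lambda_i')\beta_i\le0$, since the subdifferential of $\max(0,\cdot)$ is monotone. Therefore
$$2\mu_0\Delta^2\le20q\Delta+2/n.$$
As $\mu_0\le n$, this implies $\Delta\le11q/\mu_0$. For $i\in J$, we deduce
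$$\Big|f_i(x)-\big(\|x_i-x'\|^2-Q(x')-\ell'(x')\big)\Big|\le10\Delta+n^{-2}\le111q/\mu_0.\tag{9}$$

**Counting.** In each nonempty bin, fix one completion to serve as the primed one. Suppose that a good completion has $|f_i(x^*)|\le t$ for all $i\in J$. By (9), each $\|x_i-x'\|^2$ with $i\in J$ lies in an interval of length $2(t+111q/\mu_0)$. Both this interval and $x'$ are determined by the bin. By independence, the event has probability at most
$$11n^3\big(2\varphi(t+111q/\mu_0)\big)^q.$$

Let $K=\lceil4e\varphi n(t+111q/\mu_0)\rceil$, so that $K\ge q$. If $N(t)\ge K$, the event occurs for at least $\binom Kq$ sets $J$. Since $\binom nq/\binom Kq\le(en/K)^q$, Markov's inequality gives
$$\Pr[\text{the data are good and }N(t)\ge K]\le11n^3\,2^{-q}.$$
Take $q=\lceil(A+4)\log_2n\rceil$, and apply this bound to $t=w_0,2w_0,\dots,nw_0$. With probability $1-O(n^{-A})$, for all real $j\in[1,n]$,
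$$N(jw)\le N(\lceil j\rceil w_0)=O\big(\varphi j/\zeta^3+\varphi^2\log n/\zeta^2\big).$$
For $j>n$, trivially $N(jw)\le j$. This proves the bound on $k$.

The time bound follows from Theorem 5 and (5). We take $A$ large enough that the exceptional data contribute $O(d)$ to the expectation. $\square$

## D. Adversarial point clouds: proof of Theorem 7

### D.1 Lifting spheres to a data set

**Lemma 11 (Lifting).** Let $a_0,\dots,a_p\in\mathbb R^D$, $n=2p+2$ and $0<\eta<1-1/n$. There are $n$ points $x_i^\pm\in\mathbb R^D\times\mathbb R^{p+1}$ whose center lies in $\mathbb R^D\times\{0\}$, and whose cost on this subspace is $2(1-\kappa)\Phi$ plus a constant, where
$$\Phi(x)=\|x\|^2-2a_p\cdot x+\sum_{i<p}\max(0,\ \|x\|^2-2a_i\cdot x).$$

*Proof.* Put $b_i=0$ for $i<p$, and take $b_p$ large. Let $\bar a,\bar b$ be the means of the $a_i$ and the $b_i$, and let $e_0,\dots,e_p$ be the standard basis of $\mathbb R^{p+1}$. Set
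$$x_i^\pm=\big((1-\kappa)a_i+\kappa\bar a,\ \pm h_ie_i\big),$$
where $h_i>0$ is chosen so that $\|x_i^\pm\|^2=(1-\kappa)b_i+\kappa\bar b$. This is possible when $b_p$ is large.

These points have mean $(\bar a,0)$ and mean squared norm $\bar b$. On the subspace, the function $f$ of $x_i^\pm$ is therefore $(1-\kappa)(\|x\|^2-2a_i\cdot x+b_i)$. For $i=p$ and large $b_p$, it is positive throughout the subspace. The center lies in the subspace by symmetry and uniqueness. $\square$

*Remark.* The center is the origin exactly when $a_p+\sum_{i<p}\lambda_ia_i=0$ has a solution in $[0,1]^p$. So any exact solver decides the feasibility of linear systems with box constraints.

### D.2 A path with many crossings

Let $p=2m+1$. Let $T$ be the triangle wave with period $2$, slopes $\pm1$, and $T(t)=t$ on $[-\frac12,\frac12]$. Put $T_l(t)=2^{-l}T(2^lt)$. Define a polygonal path $\xi:[-\frac12,\frac12]\to\mathbb R^p$ by
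$$\xi_0=1,\qquad\xi_{2l+1}=T_l+2^{-l-2},\qquad\xi_{2l+2}=T_l-2^{-l-2}\qquad(0\le l<m).$$
Let $\sigma$ be the sign vector of $\xi$. Away from breakpoints, $T_{l+1}'=1$ exactly when $|T_l|<2^{-l-2}$. Hence
$$T_0'=\sigma_0,\qquad T'_{l+1}=\sigma_{2l+1}-\sigma_{2l+2}-\sigma_0.$$
Thus $\xi'=-A\sigma$ for a strictly lower triangular matrix $A$.

The zeros of $\xi_{2l+1}$ and $\xi_{2l+2}$ together are the odd multiples of $2^{-l-2}$. So the path crosses coordinate hyperplanes $\sum_{l<m}2^{l+1}=2^{m+1}-2$ times, one at a time. At each crossing, the vanishing coordinate has the same nonzero velocity on both sides.

### D.3 Realizing the path

For $\delta>0$, let $S$ be the symmetric matrix with $S_{ii}=\delta^{3i+1}$ and $S_{ij}=\delta^{3i}A_{ij}$ for $i>j$. As $\delta\to0$, we have $S_{ij}/\sqrt{S_{ii}S_{jj}}\to0$ for $i\ne j$. For small $\delta$, $S$ is therefore the Gram matrix of a basis $v_0,\dots,v_{p-1}$ of $\mathbb R^p$. Moreover, the matrix $A_\delta=(\delta^{-3i}S_{ij})$ tends to $A$.

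Apply Lemma 11 with $a_i=-v_i$ for $i<p$ and $a_p=\frac12\sum_iv_i$. These $p+1$ points are affinely independent, and so are their $4m+4$ lifts. The multipliers $\lambda_i=1/2$ show that $x^*=0$, and $c=2p=4m+2$.

In an open cell with sign vector $\sigma$, we have $\nabla\Phi(x)=\sum_i\sigma_iv_i+O(\|x\|)$. Use the coordinates $\xi_i=v_i\cdot x/(\varepsilon\delta^{3i})$, and let $\varepsilon\to0$ with $\delta$ fixed. On bounded sets, the sphere $\|x\|^2+2v_i\cdot x=0$ converges in $C^1$ to the hyperplane $\xi_i=0$. The vector $-\varepsilon\nabla\Phi$ has coordinates converging to $-A_\delta\sigma$.

Start at the point with coordinates $\xi(-\frac12)$. In each cell, follow the negative gradient in a straight line until a sphere is met. Each crossing of D.2 is transversal and involves a single hyperplane, so it persists under small perturbations and depends continuously on them. Take $\delta$ small, and then any sufficiently small $\varepsilon$. By induction over the finitely many crossings, this walk makes the same $2^{m+1}-2$ crossings. At each one, the negative gradients of both adjacent cells point strictly into the new cell.

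It remains to check that the algorithm of [1] performs this walk on the lifted data.

- Its teleportation step never applies, since $x^*$ lies in no open cell.
- In an open cell, its line descent follows the negative gradient, which stays in the subspace by symmetry.
- The spheres of $x_i^+$ and $x_i^-$ are met together. The algorithm then minimizes the norm of a subgradient over two multipliers $\lambda^\pm\in[0,1]$. The component orthogonal to the subspace is a nonzero vector times $\lambda^+-\lambda^-$, while the other component depends only on $\lambda^++\lambda^-$. So $\lambda^+=\lambda^-$ at the minimum.
- Along $\lambda^+=\lambda^-$, the derivative of the squared norm has the same strict sign at $0$ and $1$, because both negative gradients point into the new cell. The minimum is thus at the endpoint corresponding to that cell, and the algorithm continues there by line descent.

Each crossing costs one step, and the starting point tends to $x^*$ as $\varepsilon\to0$. $\square$
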